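# Sums of minimum up/down polytopes: the worst-case rounding exponent is 2/7

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In the unit commitment problem, generators are switched on and off over the periods $[1,T]$ so that their total output follows a given demand. For a single generator, the minimum up and down times have an exact linear description. In this paper, we ask how accurate that description remains when many different generators serve one demand.

A generator has a minimum up time $L$ and a minimum down time $l$, both in $[1,T-1]$. A schedule is a vector $u\in\{0,1\}^T$. A start-up in period $t\ge2$ (that is, $u_{t-1}=0$ and $u_t=1$) keeps the generator on in the periods of $[t,t+L-1]$ that lie in the horizon. A shut-down likewise keeps it off in $[t,t+l-1]$. We write $P_T(L,l)$ for the set of schedules that obey these rules.

In Lee et al. (2004), the authors describe $\operatorname{conv}(P_T(L,l))$ by alternating up/down inequalities. In Rajan and Takriti (2005), the authors add start-up variables $v$. They prove that the convex hull of the feasible pairs $(u,v)$ is the polytope $D_T(L,l)$ given by

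$$\sum_{i=t-L+1}^{t}v_i\le u_t\qquad\forall t\in[L+1,T],\tag{1}$$

$$\sum_{i=t-l+1}^{t}v_i\le 1-u_{t-l}\qquad\forall t\in[l+1,T],\tag{2}$$

$$v_t\ge0,\quad v_t\ge u_t-u_{t-1}\qquad\forall t\in[2,T].\tag{3}$$

They credit Malkin and Wolsey with an independent proof.

A *fleet* $F$ is a finite set of generators. Generator $g$ has minimum times $L_g,l_g$, a capacity $c_g\in(0,1]$, and a minimum output ratio $\rho_g\in(0,1]$. Its output satisfies

$$\rho_gc_gu^g_t\le p^g_t\le c_gu^g_t.\tag{4}$$

We call a demand $d\in\mathbb R^T$ *LP-feasible* if $d=\sum_gp^g$ for some solution of (4) with $(u^g,v^g)\in D_T(L_g,l_g)$. The *imbalance* of $d$ is the least value of $\|\sum_gp^g-d\|_\infty$ over the solutions of (4) with $u^g\in P_T(L_g,l_g)$. We study $\delta(F)$, the largest imbalance of an LP-feasible demand. When all ratios equal one, $\delta(F)$ is the Hausdorff distance, in the maximum norm, between the Minkowski sum $\sum_gc_gP_T(L_g,l_g)$ and its convex hull.

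The Shapley–Folkman lemma (Starr, 1969) gives $\delta(F)=\mathcal O(T)$ for any number of generators. For this line of argument in unit commitment, see Bertsekas et al. (1983) and Dubois-Taine and d'Aspremont (2024). In Ambrus and Bozzai (2023), the authors prove a sharp balancing theorem for arbitrary families of vectors in a cube, which yields $\delta(F)=\mathcal O(\sqrt T)$. This is the best bound in terms of $T$ that we know of. In Knueven et al. (2018), the authors exploit the fact that identical generators can be aggregated without loss. Rounding under dwell times is also studied in Zeile et al. (2021), for a single switched system and a time-integrated error.

We determine the worst case up to logarithmic factors. Let $\Delta_\rho(T)$ be the supremum of $\delta(F)$ over all fleets whose generators share the ratio $\rho$. We prove that

$$\Omega\!\left(\frac{\rho\,T^{2/7}}{\log^{4/7}T}\right)\le\Delta_\rho(T)\le\mathcal O\!\left(T^{2/7}\log^{9/7}T\right).$$

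Thus, the minimum up/down structure lowers the exponent from $1/2$, but the error is still a power of $T$. The lower bound uses unit capacities only. Since $D_T(L,l)$ is already the convex hull, no further inequality for an individual generator can remove this error. Our results concern the demand balance, and make no claim about the cost of the rounded schedules.

In Section 2, we present a rounding procedure based on the start-up variables. Besides the upper bound above, it gives an error of $\mathcal O(K^{1/3}\log^{3/2}T)$ for $K$ distinct triples $(L,l,\rho)$, and $\mathcal O(T^{1/3}\log^{3/2}T)$ for arbitrary fleets. In Section 3, we construct fleets showing that the exponent $2/7$ in $T$ and the exponent $1/3$ in $K$ cannot be reduced. Section 4 lists the questions that remain open.

## 2 Rounding study

Throughout, constants in $\mathcal O(\cdot)$ and $\Omega(\cdot)$ are absolute. The *type* of generator $g$ is $(L_g,l_g,\rho_g)$. Generators of the same type may have different capacities.

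We first show how to pool the generators of one type. Next, we show that vectors with few jumps can be rounded accurately. We then cut the pooled schedules into such vectors, at a small cost per type.

### 2.1 Cumulative start-ups

Consider generators of one type, with total capacity $C$ and points $(\bar u^g,\bar v^g)\in D_T(L,l)$. Let $\bar w^g_t=\bar v^g_t+\bar u^g_{t-1}-\bar u^g_t$ be the shut-down variables, and define

$$X_t=\sum_gc_g\Big(\bar u^g_1+\sum_{i=2}^t\bar v^g_i\Big),\qquad Y_t=\sum_gc_g\sum_{i=2}^t\bar w^g_i .$$

For $t<1$, we set $X_t=X_1$ and $Y_t=Y_1$. Cumulative start-up variables were used for a single generator in Queyranne and Wolsey (2017).

**Proposition 2.1.** *The sequences $X$ and $Y$ are nondecreasing. For all $t\in[1,T]$,*

$$X_t-Y_t=\sum_gc_g\bar u^g_t,\qquad Y_t\le X_{t-L},\qquad X_t\le Y_{t-l}+C.\tag{5}$$

*Proof.* Monotonicity follows from (3), and the equation follows by telescoping. For $t>L$, the weighted sum of the inequalities (1) reads $X_t-X_{t-L}\le X_t-Y_t$. For $t>l$, the weighted sum of (2) reads $X_t-X_{t-l}\le C-X_{t-l}+Y_{t-l}$. These are the two inequalities in (5). For $t\le L$, we have $Y_t\le Y_{L+1}\le X_1$. For $t\le l$, we have $X_t\le X_{l+1}\le Y_1+C$. ∎

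Let $I_t$ be the real interval $(Y_t,X_t]$. Its length is the fractional committed capacity in period $t$, which is at most $C$. We obtain schedules by watching this interval pass over a set of points, in the manner of systematic sampling (Madow, 1949).

**Proposition 2.2.** *Let $Z\subset\mathbb R$ be a set whose points are at least $C$ apart. Then $u_t=|Z\cap I_t|$ defines a schedule in $P_T(L,l)$. Moreover, for each $z$, the periods $t$ with $z\in I_t$ are consecutive.*

*Proof.* The last claim follows from the monotonicity of $X$ and $Y$. Since $I_t$ is half-open and has length at most $C$, we have $u_t\in\{0,1\}$.

Suppose that $u$ starts up at $t$, and let $z\in Z\cap I_t$. Since $Y_{t-1}\le Y_t<z$ and $z\notin I_{t-1}$, we have $X_{t-1}<z$. For every period $\tau\in[t,t+L-1]$,

$$Y_\tau\le X_{\tau-L}\le X_{t-1}<z\le X_\tau ,$$

and so $u_\tau=1$.

Suppose that $u$ shuts down at $t$, and let $z\in Z\cap I_{t-1}$. Then $Y_{t-1}<z\le Y_t$. For every period $\tau\in[t,t+l-1]$, we have $Y_\tau\ge z$ and $X_\tau\le Y_{t-1}+C<z+C$. Hence $I_\tau\subseteq(z,z+C)$, and $u_\tau=0$. ∎

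### 2.2 Vectors with few jumps

We use the following extension of the theorem of Banaszczyk (1998).

**Theorem 2.3** (Bansal et al., 2017, Theorem 1.6). *Let $S_1,\dots,S_s$ be subsets of the Euclidean unit ball, with $0\in\operatorname{conv}(S_i)$ for all $i$. Let $B$ be a convex body of standard Gaussian measure at least $1/2$. Then there are $y_i\in S_i$ with $\sum_iy_i\in c_*B$, where $c_*$ is an absolute constant.*

A *jump* of $a\in\mathbb R^M$ is an index $t\in[1,M]$ with $a_t\ne a_{t-1}$, where $a_0=0$. The next lemma combines Theorem 2.3 with the standard dyadic decomposition of intervals.

**Lemma 2.4.** *Let $M\ge2$ and $J\ge1$. Let $V_1,\dots,V_s\subset[0,1]^M$ be finite sets of vectors with at most $J$ jumps each, and let $\bar a^i\in\operatorname{conv}(V_i)$. Then there are $a^i\in V_i$ such that*

$$\Big\|\sum_i(a^i-\bar a^i)\Big\|_\infty=\mathcal O\big(\sqrt J\log^{3/2}M\big).$$

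*Proof.* Consider the dyadic intervals $(p,q]\subseteq(0,M]$, where $q-p$ is a power of two that divides $p$. They have $\Lambda=\lfloor\log_2M\rfloor+1$ different lengths. Let $Ha$ be the vector with the entry $a_q-a_p$ for each such interval.

For $a\in V_i$, these entries lie in $[-1,1]$. An entry is nonzero only if its interval contains a jump, so $\|Ha\|_2^2\le J\Lambda$. By convexity, $\|H(a-\bar a^i)\|_2\le2\sqrt{J\Lambda}$.

Each $(0,t]$ is a disjoint union of at most $\Lambda$ dyadic intervals. Thus $a_t=\langle h_t,Ha\rangle$ for all $a\in\mathbb R^M$, where $\|h_t\|_2^2\le\Lambda$. By the Gaussian tail bound, the set

$$\big\{y:\ |\langle h_t,y\rangle|\le\sqrt{2\Lambda\ln(8M)}\quad\forall t\in[1,M]\big\}$$

has Gaussian measure at least $3/4$. Let $B$ be its intersection with a large ball. The result follows from Theorem 2.3, applied to the sets $S_i=H(V_i-\bar a^i)/(2\sqrt{J\Lambda})$. ∎

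### 2.3 Rounding a fleet

Fix an integer $r\ge1$. We call a type *fast* if $r(L+l)<T$, and *slow* otherwise. Let $K_r$ be the number of fast types in the fleet.

A slow generator switches $\mathcal O(r)$ times, so Lemma 2.4 applies to it directly. For a fast type, we insert gaps into the real line, so that each generator can choose its points afresh after every $r$ of them. We place the gaps by a random shift, as in the shifting technique of Hochbaum and Maass (1985).

**Theorem 2.5.** *For any points $(\bar u^g,\bar v^g)\in D_T(L_g,l_g)$, there are schedules $u^g\in P_T(L_g,l_g)$ such that*

$$\Big\|\sum_gc_g(u^g-\bar u^g)\Big\|_\infty,\ \Big\|\sum_g\rho_gc_g(u^g-\bar u^g)\Big\|_\infty=\mathcal O\Big(\frac{K_r}{r}+\sqrt r\,\log^{3/2}T\Big).\tag{6}$$

*In particular, $\delta(F)$ satisfies the same bound.*

*Proof.* First, let $g$ have a slow type. Successive start-ups are at least $L_g+l_g$ periods apart, so every schedule of $g$ is on during at most $r+2$ intervals of periods. We associate with $g$ the set $c_gP_T(L_g,l_g)$ and the point $c_g\bar u^g$ in its convex hull.

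Next, consider a fast type. Number its generators $1,\dots,n$, and take $C$ and $I_t$ from Section 2.1. Put $\Pi=rC+1$, and choose a shift $\eta\in[0,\Pi)$. For $b\in\mathbb Z$, *block* $b$ is the interval $(\eta+b\Pi,\ \eta+b\Pi+rC]$. Consecutive blocks are separated by a *gap* of length one.

We divide each block into $rn$ half-open cells, whose lengths are $c_1,\dots,c_n$ repeated $r$ times. Thus, each generator owns $r$ cells in each block. For an offset $\theta\in(0,c_g]$, let

$$Z_{g,b}(\theta)=\Big\{\eta+b\Pi+jC+\sum_{g'<g}c_{g'}+\theta\ :\ j\in[0,r-1]\Big\}.$$

This set has one point in each cell of $g$ in block $b$.

Suppose that we choose any offset $\theta_{g,b}$ in each block. Successive points of $g$ within a block are $C$ apart. Across a gap, their distance is

$$C+1+\theta_{g,b+1}-\theta_{g,b}\ge C,$$

because $c_g\le1$. By Proposition 2.2, every choice of offsets therefore gives a schedule $u^g\in P_T(L,l)$. It satisfies

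$$c_gu^g=\sum_ba^{g,b}(\theta_{g,b}),\qquad\text{where }\ a^{g,b}_t(\theta)=c_g\,|Z_{g,b}(\theta)\cap I_t| .$$

Only finitely many blocks contribute. Again by Proposition 2.2, $a^{g,b}(\theta)$ is $c_g$ times the indicator vector of at most $r$ intervals of periods.

We associate with $(g,b)$ the finite set of all vectors $a^{g,b}(\theta)$, and their mean $\bar a^{g,b}$ for uniform $\theta\in(0,c_g]$. The entry $\bar a^{g,b}_t$ is the length of the part of $I_t$ that lies in the cells of $g$ in block $b$. Summing over the type, we get

$$\sum_{g,b}\bar a^{g,b}_t=\sum_gc_g\bar u^g_t-\gamma_t,\tag{7}$$

where $\gamma_t$ is the length of the part of $I_t$ that lies in gaps.

Since $I_t$ is no longer than a block, $0\le\gamma_t\le1$. If $\eta$ is uniform, then $\mathbb E\gamma_t\le C/\Pi\le1/r$, and hence $\mathbb Ee^{\gamma_t}\le1+(e-1)/r\le e^{2/r}$. We choose the shifts of the fast types independently, and let $\Gamma_t$ be the sum of their values $\gamma_t$. Markov's inequality gives

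$$\Pr\big[\Gamma_t>2K_r/r+\ln(2T)\big]\le\frac1{2T}.$$

We can therefore fix shifts for which $\Gamma_t\le2K_r/r+\ln(2T)$ in every period.

Finally, we replace every vector $a$ that belongs to generator $g$ by $(a,\rho_ga)\in[0,1]^{2T}$. This vector has at most $4(r+2)$ jumps. We apply Lemma 2.4 to all the sets at once, slow and fast. This selects a schedule for each slow generator and an offset for each pair $(g,b)$, with total error $\mathcal O(\sqrt r\log^{3/2}T)$. By (7), the gaps add at most $\Gamma_t$ to the error in either half of the vector. This proves (6).

An LP-feasible demand $d_t$ lies between $\sum_g\rho_gc_g\bar u^g_t$ and $\sum_gc_g\bar u^g_t$ for some choice of the points. The schedules $u^g$ can produce any total between $\sum_g\rho_gc_gu^g_t$ and $\sum_gc_gu^g_t$. Thus, (6) also bounds the imbalance of $d$. ∎

**Corollary 2.6.**

*(i) If all ratios are equal, then $\delta(F)=\mathcal O(T^{2/7}\log^{9/7}T)$.*

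*(ii) If there are $K$ types, then $\delta(F)=\mathcal O(K^{1/3}\log^{3/2}T)$. In particular, if all ratios are equal and all minimum times are at most $Q$, then $\delta(F)=\mathcal O(Q^{2/3}\log^{3/2}T)$.*

*(iii) If all ratios are equal and the pairs $(L_g,l_g)$ form a chain in the componentwise order, then $\delta(F)=\mathcal O(T^{1/5}\log^{3/2}T)$.*

*(iv) For every fleet, $\delta(F)=\mathcal O(T^{1/3}\log^{3/2}T)$.*

*Proof.* For (i), we have $K_r\le(T/r)^2$, and we take $r=\lceil T^{4/7}/\ln^{3/7}T\rceil$. For (ii), we take $r=\lceil K^{2/3}\rceil$; in the special case, $K\le Q^2$. For (iii), distinct types have distinct values of $L+l$. So $K_r\le T/r$, and we take $r=\lceil T^{2/5}\rceil$.

For (iv), we apply the Shapley–Folkman lemma to the sets $\{(c_gu,\rho_gc_gu):u\in P_T(L_g,l_g)\}\subset\mathbb R^{2T}$. It lets us make all but $2T$ generators integral without changing either of the two fractional totals in (6). The remaining generators have at most $2T$ types, and we round them as in (ii). ∎

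## 3 Strength of the bounds

We now show that parts (i) and (ii) of Corollary 2.6 have the right exponents. Fix $\rho\in(0,1]$ and an integer $n\ge2$. The fleet $F_n$ has $N=n^2$ generators $g=(a,b)\in[1,n]^2$, with

$$c_g=1,\qquad\rho_g=\rho,\qquad L_g=a+1,\qquad l_g=4n-1+b .$$

We design a demand under which each generator has two reference schedules, and can rarely move from one to the other. Meeting the demand then amounts to solving many approximate linear equations in the choices of the generators. We show that some demand makes this impossible.

### 3.1 Slots and stages

The construction has $k\ge2$ *stages*, and we assume $T\ge17nk$. Each stage $i\in[1,k]$ is either *short* or *long*, and has a threshold $\theta_i\in[2,2n+1]$. We fix these data in Section 3.3. The *key* of $g$ in stage $i$ is

$$\kappa_i(g)=\begin{cases}a+b&\text{if stage $i$ is short,}\\ n+b&\text{if stage $i$ is long.}\end{cases}$$

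We say that $g$ is *flexible* in stage $i$ if $\kappa_i(g)\le\theta_i$, and *rigid* otherwise.

For $j\in[0,5k]$, *slot* $j$ consists of the periods $[s_j,s_j+n]$. Stage $i$ consists of the six slots $5(i-1),\dots,5i$, so consecutive stages share one slot. We set $s_0=2$, and let the five differences $s_{j+1}-s_j$ within stage $i$ be

$$3n,\qquad n+\theta_i,\qquad3n,\qquad3n,\qquad3n .$$

Each difference lies in $[n+2,3n+1]$. Thus, the slots are disjoint and fit in the horizon. The period $s_j-1$ lies in no slot, and we call it the *idle period* of slot $j$.

The first two slots of a long stage are called long, and all other slots are called short. Each slot has a *probe period* $\pi_j$ and a *run length* $\lambda_j(g)$, as follows.

| slot $j$ | $\pi_j$ | $\lambda_j(g)$ | $\lambda_j(g)+l_g$ |
|---|---|---|---|
| short | $s_j$ | $L_g$ | $4n+a+b$ |
| long | $s_j+n$ | $n+1$ | $5n+b$ |

The last column always lies in $[4n+2,6n]$. For the first two slots of stage $i$, it equals $4n+\kappa_i(g)$.

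When we discuss one stage, we number its slots $0,\dots,5$. For a schedule $u$, we write $y_j=u_{\pi_j}$, and define its *score* in the stage as

$$\varphi=y_0+2y_1+2y_2+2y_3+2y_4+y_5 .$$

Let $M_g=5$ if $g$ is flexible in the stage, and $M_g=4$ if it is rigid.

**Proposition 3.1.** *Let $u\in P_T(L_g,l_g)$ be off in the six idle periods of a stage. Then $\varphi\le M_g$. If equality holds, then*

$$y_3=y_5=1-y_4,\qquad y_5=\begin{cases}1-y_0&\text{if $g$ is flexible,}\\ y_0&\text{if $g$ is rigid.}\end{cases}\tag{8}$$

*Proof.* Suppose that $y_j=y_{j'}=1$ with $j<j'$. The generator is on in period $s_j+\lambda_j(g)-1$. For a long slot, this is the probe period. For a short slot, it follows from the start-up at $s_j$ and the minimum up time.

The generator is off in period $s_{j+1}-1$, so it shuts down in some period of $[s_j+\lambda_j(g),\,s_{j+1}-1]$. The minimum down time now gives

$$\pi_{j'}\ge s_j+\lambda_j(g)+l_g.\tag{9}$$

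Since $\pi_{j+1}\le s_j+4n+1$, (9) fails for $j'=j+1$. Hence $y_j+y_{j+1}\le1$ for $j\in[0,4]$. These five inequalities add up to $\varphi\le5$. Equality forces the $y_j$ to alternate, which settles the flexible case.

Now, let $g$ be rigid. Slots 2 and 3 are short, so $\pi_2-s_0=\pi_3-s_1=4n+\theta_i<4n+\kappa_i(g)$. Thus, (9) also fails for the pairs $(0,2)$ and $(1,3)$. We obtain

$$y_0+y_1+y_2\le1,\qquad y_1+y_2+y_3\le1,\qquad y_3+y_4\le1,\qquad y_4+y_5\le1 .$$

These add up to $\varphi\le4$. If all four are tight, then $y_0=y_3=1-y_4=y_5$. ∎

The bound is attained by the following patterns $y_0y_1\cdots y_5$.

| | $y_0=1$ | $y_0=0$ |
|---|---|---|
| flexible | 101010 | 010101 |
| rigid | 100101 | 010010 |

Given a value for the very first slot, the table determines a value for every slot, one stage after another. We let $g$ be on in $[s_j,\,s_j+\lambda_j(g)-1]$ for each slot with value one, and off elsewhere. This defines the *reference schedules* $u^{g,+}$ and $u^{g,-}$, whose first values are one and zero, respectively.

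**Proposition 3.2.** *Both reference schedules lie in $P_T(L_g,l_g)$. They are off in all idle periods, and have score $M_g$ in every stage.*

*Proof.* The last two claims are immediate, and every run has length at least $L_g$. It remains to check that $s_{j'}-s_j\ge\lambda_j(g)+l_g$ for successive slots $j<j'$ with value one.

The pairs $(0,2)$ and $(1,3)$ occur only for a flexible generator, and then $s_{j'}-s_j=4n+\theta_i\ge4n+\kappa_i(g)$. The other pairs are $(2,4)$, $(3,5)$, $(0,3)$, $(1,4)$, and slot 4 followed by slot 1 of the next stage. For these, $s_{j'}-s_j\ge6n$. ∎

### 3.2 A family of demands

For $z\in[-1,1]^N$, let

$$f=\sum_g\Big(\frac{1+z_g}2\,u^{g,+}+\frac{1-z_g}2\,u^{g,-}\Big).$$

We define the demand $d(z)$ to equal $f_t$ in the probe periods, and $\rho f_t$ in all other periods. It is LP-feasible: we take these convex combinations of the reference schedules, with maximum output in the probe periods and minimum output elsewhere.

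For $i\in[0,k]$, let $\sigma_i(g)=(-1)^m$, where $m$ is the number of stages in $[1,i]$ in which $g$ is flexible. The *state* of a schedule $u^g$ after stage $i$ is

$$x_i(g)=\sigma_i(g)\,\big(2u^g_{\pi_{5i}}-1\big)\in\{-1,1\},$$

where slots carry their original numbers. If (8) holds in stage $i$, then $x_i(g)=x_{i-1}(g)$. In particular, the state of $u^{g,\pm}$ is always $\pm1$.

**Lemma 3.3.** *Suppose that schedules $u^g\in P_T(L_g,l_g)$ meet $d(z)$ with imbalance at most $\rho\varepsilon$. Then, in every stage $i$,*

*(i) at most $52\varepsilon$ generators have $x_i(g)\ne x_{i-1}(g)$;*

*(ii) for all $h\in[1,n]$, the set $G_h=\{(a,b):a\ge h\}$ satisfies*

$$\Big|\sum_{g\in G_h}\sigma_i(g)\big(x_i(g)-z_g\big)\Big|\le106\,\varepsilon .$$

*Proof.* Let $U=\sum_gu^g$. By (4), we have $U_t\ge f_t-\varepsilon$ in the probe periods and $U_t\le f_t+\varepsilon$ in all other periods.

Call $g$ *good* if it is off in the six idle periods of the stage and has score $M_g$. Since $f$ vanishes in idle periods, at most $6\varepsilon$ generators are on in one of them. Each of these has score at most $10\le M_g+6$. Every other generator has score at most $M_g$, by Proposition 3.1.

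By Proposition 3.2 and the bound in the probe periods, the scores add up to at least $\sum_gM_g-10\varepsilon$. Therefore, at most $10\varepsilon+36\varepsilon$ of the other generators have a score below $M_g$. So all but $52\varepsilon$ generators are good. Good generators satisfy (8), which proves (i).

For (ii), we number the slots of the stage $0,\dots,5$. By (8), a good generator with $\sigma_i(g)x_i(g)=1$ has $y_3=1$, and so starts up in period $s_3$. If it lies in $G_h$, it is still on in period $s_3+h$, which is not a probe period. A reference schedule is on in that period exactly when it uses slot 3 and $g\in G_h$. Hence

$$\sum_{g\in G_h}\frac{1+\sigma_i(g)x_i(g)}2-52\varepsilon\ \le\ U_{s_3+h}\ \le\ \sum_{g\in G_h}\frac{1+\sigma_i(g)z_g}2+\varepsilon .$$

This is one of the two inequalities in (ii). The good generators with $\sigma_i(g)x_i(g)=-1$ start up in period $s_4$. The same argument in period $s_4+h$ gives the other inequality. ∎

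### 3.3 Choice of the stages

Let $\omega\in[1,n]$ be an integer. We split the range of $a$ into $E=\lceil n/\omega\rceil\le2n/\omega$ intervals with at most $\omega$ elements each. This splits the fleet into *strips* $H_1,\dots,H_E$.

Let $A$ be the matrix with rows $(i,e)\in[1,k]\times[1,E]$ and one column for each generator. Its entry is $\sigma_i(g)$ if $g\in H_e$, and zero otherwise. We bound the spectrum of $A^{\mathsf T}A$ through its second moment, as in the trace method of Chazelle and Lvov (2001).

**Lemma 3.4.** *Let $k=576\,n\omega\lceil1+\ln n\rceil$. The stages can be chosen so that at least $N/2$ eigenvalues of $A^{\mathsf T}A$ are at least $k/2$.*

*Proof.* We choose the stages independently. Each is short or long with equal probability, and has an independent uniform threshold in $[2,2n+1]$.

The diagonal entries of $A^{\mathsf T}A$ equal $k$, and columns from different strips are orthogonal. Consider distinct $g=(a,b)$ and $g'=(a',b')$ in one strip, and let $D=\max\{|a-a'|,|b-b'|\}$. All keys lie in $[2,2n]$. So, in any stage, the probability that exactly one of the two is flexible is

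$$q=\frac{|b-b'|+|a+b-a'-b'|}{4n},\qquad\text{and}\qquad\frac D{4n}\le q\le\frac34 .$$

The sign $\sigma_i(g)\sigma_i(g')$ is a product of $i$ independent signs with mean $\mu=1-2q$. Furthermore, $1-|\mu|\ge2q/3\ge D/(6n)$. Thus,

$$\mathbb E\big[(A^{\mathsf T}A)_{gg'}^2\big]=\sum_{i,i'=1}^k\mu^{|i-i'|}\le\frac{2k}{1-|\mu|}\le\frac{12kn}D .$$

For given $g$ and $D$, the strip contains at most $2\omega$ generators with $|b-b'|=D$. It contains fewer than $4\omega$ with $|b-b'|<|a-a'|=D$, since this requires $D<\omega$. Summing over $g$ and $D\in[1,n-1]$, we get

$$\mathbb E\,\|A^{\mathsf T}A-kI\|_F^2\le N\cdot72\,kn\omega(1+\ln n)\le Nk^2/8 .$$

We fix stages for which $\|A^{\mathsf T}A-kI\|_F^2\le Nk^2/8$. Every eigenvalue below $k/2$ contributes more than $k^2/4$ to this quantity, so there are at most $N/2$ of them. ∎

### 3.4 Lower bound

We choose $z$ by a volume argument, in the spirit of Lovász et al. (1986). Here, the volume must also be large enough to absorb the changes of state that Lemma 3.3 permits.

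**Lemma 3.5.** *There is an absolute constant $c_0>0$ with the following property. If $A$ is as in Lemma 3.4 and $z$ is uniform on $[-1,1]^N$, then for every vector $\psi$,*

$$\Pr\big[\|Az-\psi\|_2\le c_0\sqrt{kN}\,\big]\le5^{-N}.$$

*Proof.* Let $W$ be the span of the eigenvectors of $A^{\mathsf T}A$ with eigenvalue at least $k/2$, and let $m\ge N/2$ be its dimension. Any two points $z,z'$ in the event satisfy $\|A(z-z')\|_2\le2c_0\sqrt{kN}$. So the orthogonal projection of the event on $W$ lies in a ball of radius $R=c_0\sqrt{8N}$.

The unit ball of $W$ has volume at most $(2\pi e/m)^{m/2}$. The standard Gaussian measure of the event is therefore at most

$$(eR^2/m)^{m/2}\le(16ec_0^2)^{m/2}.$$

The uniform density on the cube is at most $(\pi e/2)^{N/2}\le3^N$ times the Gaussian density. If we take $16ec_0^2=15^{-4}$, the probability is at most $3^N15^{-N}$. ∎

**Theorem 3.6.** *There is an absolute constant $c>0$ such that, for all $\rho\in(0,1]$, all sufficiently large $n$, and all $T\ge c^{-1}n^{7/3}/\ln^{1/3}n$,*

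$$\delta(F_n)\ge c\,\rho\,\frac{n^{2/3}}{\ln^{2/3}n}.$$

*Proof.* Let $\omega=\lceil n^{1/3}/\ln^{4/3}n\rceil$, and take $k$ and the stages from Lemma 3.4. Then $17nk=\mathcal O(n^{7/3}/\ln^{1/3}n)$, so the stages fit in the horizon if $c$ is small. Let $\varepsilon=c_1\sqrt{n\omega}$, where $c_1\le c_0/300$ is a small positive constant.

Let $\mathcal X$ be the set of sign arrays $x=(x_i(g))$, with $i\in[0,k]$, that have $x_i(g)\ne x_{i-1}(g)$ for at most $52\varepsilon k$ pairs $(i,g)$. Such an array is determined by $x_0$ and these pairs. Hence

$$|\mathcal X|\le2^N(Nk+1)^{52\varepsilon k}.$$

We have

$$\varepsilon k\log_2(Nk+1)=\mathcal O\big(c_1(n\omega)^{3/2}\ln^2n\big)=\mathcal O(c_1N).$$

We can therefore fix the absolute constant $c_1$ so that $|\mathcal X|\le4^N$.

For $x\in\mathcal X$, define the vector $\psi(x)$ by $\psi(x)_{(i,e)}=\sum_{g\in H_e}\sigma_i(g)x_i(g)$. Neither $\mathcal X$ nor $\psi(x)$ depends on $z$. By Lemma 3.5 and $4^N5^{-N}<1$, there is $z\in[-1,1]^N$ such that

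$$\|Az-\psi(x)\|_2>c_0\sqrt{kN}\qquad\forall x\in\mathcal X.\tag{10}$$

Suppose that $d(z)$ has imbalance at most $\rho\varepsilon$, and let $x$ be the array of states of schedules that achieve this. By Lemma 3.3(i), $x\in\mathcal X$. Each strip is a set $G_h$ or the difference of two such sets. So, by Lemma 3.3(ii), all $kE$ entries of $Az-\psi(x)$ are at most $212\varepsilon$ in absolute value. Thus,

$$\|Az-\psi(x)\|_2\le212\,\varepsilon\sqrt{2kn/\omega}\le300\,c_1\sqrt{kN},$$

which contradicts (10). Hence $\delta(F_n)>\rho\varepsilon\ge c_1\rho\,n^{2/3}/\ln^{2/3}n$. ∎

The fleet $F_n$ has $K=n^2$ types, and its minimum times are below $Q=5n$. For fixed $\rho$ and $T=\lceil n^{7/3}\rceil$, its error is therefore

$$\Omega\big(K^{1/3}/\log^{2/3}K\big)=\Omega\big(Q^{2/3}/\log^{2/3}Q\big),$$

up to the factor $\rho$. This matches Corollary 2.6(ii) within logarithmic factors. We can now prove the result stated in Section 1.

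**Theorem 3.7.** *For all $\rho\in(0,1]$ and all sufficiently large $T$,*

$$\Omega\!\left(\frac{\rho\,T^{2/7}}{\log^{4/7}T}\right)\le\Delta_\rho(T)\le\mathcal O\!\left(T^{2/7}\log^{9/7}T\right).$$

*Proof.* The upper bound is Corollary 2.6(i). For the lower bound, let $n=\lfloor c_2T^{3/7}\ln^{1/7}T\rfloor$. If the constant $c_2>0$ is small, then $T$ satisfies the hypothesis of Theorem 3.6. Moreover, $n^{2/3}/\ln^{2/3}n=\Omega(T^{2/7}/\ln^{4/7}T)$. ∎

## 4 Conclusions

We have measured how far the relaxation (1)–(4) of a fleet can be from a demand that the fleet can actually meet. For a fixed common output ratio, the worst imbalance is $T^{2/7}$ times the largest capacity, up to logarithmic factors and regardless of the number of generators. The bounds are asymptotic, and we have not optimized their constants.

The exponent reflects the fact that a generator has two minimum times. At most $(T/r)^2$ pairs $(L,l)$ allow much more than $r$ start-ups, and each such pair costs $1/r$ on average to cut into pieces. The pieces can then be rounded with an error of about $\sqrt r$. The two terms balance at $r=T^{4/7}$. The fleet $F_n$ shows that this balance cannot be avoided, and Corollary 2.6(iii) shows that the exponent is smaller when the minimum times are ordered, for example when $L=l$.

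Several questions remain. When the output ratios are arbitrary, our results place the exponent between $2/7$ and $1/3$. When the minimum times are ordered and the ratios are equal, we have the upper bound $1/5$ but no matching lower bound. It would also be useful to know what imbalance is needed if the rounded solution must cost no more than the fractional one.
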